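\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\cb}{\mathbb{C}}
\newcommand{\zb}{\mathbb{Z}}
\newcommand{\hb}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\bu}{\mathbf{u}}

\title{The Curse of Dimensionality for Semidefinite Relaxations\\ in Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex upper bounds on log-partition functions, and the dual lower bounds on relative entropies computed from moments. Sum-of-squares relaxations give such bounds for any feature map. One may hope that good features, or some other semidefinite program, make them converge quickly for smooth potentials. We prove unconditionally that this cannot hold uniformly in the temperature. On $[-1,1]^n$, for $n$ above a universal constant and $\beta$ above a fixed power of $n$, a relaxation with error at most $\sqrt{\beta}$ on concave quartic polynomials bounded by $\beta$ must have size $\beta^{\Omega(n)}$. This matches grid search up to the constant in the exponent, although Monte Carlo methods handle these log-concave models in polynomial time. Estimating relative entropies to precision $\eps$ similarly requires size $\eps^{-\Omega(n)}$, and rank-one Ising models require size $2^{\Omega(n)}$. All results come from one principle: after averaging over random slices, any small positive semidefinite factorization has a smooth approximate square root.
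\end{abstract}

\section{Introduction}

Many computations in probabilistic modeling reduce to the log-partition function
\begin{equation}\label{eq:dv}
\Phi(h)=\log\int_\X e^{h(x)}dq(x)=\sup_{p}\ \int_\X h(x)\,dp(x)-D(p\|q),
\end{equation}
where $q$ is a probability measure on $\X\subset\rb^n$, the supremum is over probability measures, and $D$ is the Kullback-Leibler divergence. Convex variational inference replaces the moments of $p$ by a tractable outer set, and $D$ by a tractable lower bound~\cite{wj}. The result is a certified upper bound on $\Phi$ which is convex in $h$.

Bach~\cite{bach} showed how to build such bounds from any feature map $\varphi:\X\to\cb^d$, using sums of squares (SOS) and quantum divergences; see also~\cite{beyler} for the Boolean hypercube. He left open how accurate they become as $d$ grows. Since $\varphi$ is arbitrary, the real question is what the \emph{best} relaxation of size $d$ can achieve. It arises for two tasks.

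\begin{itemize}
\item[(1)] \textbf{Computing log-partition functions.} If $h$ has $m$ bounded derivatives, $d$ evaluations determine $\Phi(h)$ up to $O(\|h\|_{C^m}d^{-m/n})$ at every temperature, so that smoothness offsets dimension. Holzm\"uller and Bach~\cite{hb} asked whether such rates can be reached in polynomial time. SOS relaxations are natural candidates: for optimization with non-degenerate optima, they reach nearly optimal rates~\cite{rmb}, and exponential rates for trigonometric polynomials~\cite{br}.

It is shown in~\cite{hb} that the relaxations of~\cite{bach} can have error $\frac n2\log\beta-O(\log d)$ at inverse temperature $\beta$. This obstruction is only logarithmic in $\beta$, and it comes from describing $q$ by finitely many moments. It leaves room for a better relaxation.

\item[(2)] \textbf{Estimating divergences from moments.} Given a fixed list of moments of $p$, there is a best lower bound on $D(p\|q)$. The second-order cone and the matrix logarithm have approximate conic representations of size $O(\log(1/\eps))$~\cite{btn,fsp}. One can ask whether this best bound does too, at least in fixed dimension.
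\end{itemize}

\paragraph{Contributions.}
We give negative answers for all semidefinite relaxations, and for the SOS and spectral relaxations of~\cite{bach} with any features.
\begin{itemize}
\item On $[-1,1]^n$, the size must be $\beta^{\Omega(n)}$ for task (1) and $\eps^{-\Omega(n)}$ for task (2). This holds already for log-concave models with quartic potentials (Theorems~\ref{th:cube} and~\ref{th:div}).
\item No rate $d^{-\alpha}$ with $\alpha>98/(n-196)$ holds uniformly in the temperature, whatever the smoothness (Corollary~\ref{cor:rate}).
\item On $\{-1,1\}^n$, the size must be $2^{\Omega(n)}$, already for Ising models that dynamic programming solves in polynomial time (Theorem~\ref{th:ising}).
\end{itemize}

\paragraph{Related work.}
The size of a relaxation is governed by factorizations of slack functions~\cite{yan,gpt,fmptw}. The closest result to ours is due to Scheiderer~\cite{sch}, who proved that sets of moments generally have no \emph{exact} semidefinite representation; see also~\cite{fawzi}. We borrow his final step: a form which is not a sum of squares has no smooth square root at its zero. His argument obtains smoothness from semialgebraic geometry, and gives no explicit bound for approximations.

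Lee, Raghavendra and Steurer~\cite{lrs} proved that semidefinite representations of the cut polytope have size $2^{\Omega(n^{2/13})}$, which is the best published bound that we know of. Like theirs, our Boolean instances come from the knapsack inequalities of~\cite{grig}. Our method is different and gives $2^{\Omega(n)}$. It also gives bounds that grow with $1/\eps$ in fixed dimension, which no bound for a polytope can do.

We review relaxations in Section~\ref{sec:review} and state the lower bounds in Section~\ref{sec:results}. The main argument is in Section~\ref{sec:sqrt}. It is applied in Sections~\ref{sec:hard} and~\ref{sec:final}.

\section{Review of convex relaxations}\label{sec:review}

We consider two situations, both with $q$ uniform. On the \emph{cube} $\X=[-1,1]^n$, the space $\mathcal P$ of potentials consists of polynomials of degree at most four. On the \emph{hypercube} $\X=\{-1,1\}^n$, it consists of polynomials of degree at most two. We write $\hb_d^+$ for the cone of positive semidefinite Hermitian $d\times d$ matrices. Matrix norms are Frobenius norms unless marked $\|\cdot\|_{\rm op}$.

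\paragraph{(A) Semidefinite relaxations.}
Let $\mathcal Z$ be the intersection of $\hb_d^+$ with an affine subspace. Each $Z\in\mathcal Z$ carries a linear form $\E_Z$ on $\mathcal P$ with $\E_Z1=1$, and a penalty $\pi(Z)\in\rb$. Both are affine in $Z$. We require that for each $p$ with $D(p\|q)<\infty$, some $Z\in\mathcal Z$ satisfies $\E_Zh=\int h\,dp$ for all $h\in\mathcal P$, and $\pi(Z)\leqslant D(p\|q)$. The relaxation is
$$\hPhi(h)=\sup_{Z\in\mathcal Z}\ \E_Zh-\pi(Z).$$

\paragraph{(B) Sum-of-squares relaxations with arbitrary features.}
Let $\varphi:\X\to\cb^d$ be bounded and measurable. A function is an SOS in $\varphi$ if it equals $\varphi^*B\varphi$ for some $B\in\hb_d^+$. With $f(r)=r\log r-r+1$, the relaxation $C^{\rm SOS}$ of~\cite{bach} reads
\begin{equation}\label{eq:sos}
\hPhi(h)=\inf_{a\in\rb,\ w:\X\to\rb}\ a-\int_\X w\,dq\quad\text{such that}\quad\forall r\geqslant0,\ \ f(r)+r(a-h)-w\ \text{ is an SOS in }\varphi .
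\end{equation}
It has infinitely many semidefinite constraints, so we treat it separately. The relaxations of~\cite{bach} based on quantum divergences are larger than~\eqref{eq:sos}, and thus inherit all our lower bounds.

A \emph{relaxation of size $d$} is a function $\hPhi$ of type (A) or (B). It satisfies $\hPhi\geqslant\Phi$, and $\hPhi(h+t)=\hPhi(h)+t$ for $t\in\rb$. The associated estimate of the divergence is
$$\widehat D(p)=\sup_{h\in\mathcal P}\ \int_\X h\,dp-\hPhi(h)\ \leqslant\ D(p\|q),$$
which depends on $p$ only through its moments on $\mathcal P$. For type (A) and $p$ with a positive continuous density, it is the infimum of $\pi(Z)$ over all $Z$ matching these moments.

We do not require the relaxation to be efficiently constructible, and it may depend on $n$ and on the temperature. As usual in convex variational inference, $\mathcal Z$ and $\varphi$ may not depend on $h$.

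\section{Lower bounds}\label{sec:results}

\subsection{Log-partition functions and divergences}

In the next three theorems, $c,C>0$ are universal constants and $n\geqslant C$.

\begin{theorem}\label{th:cube}
Let $\beta\geqslant n^C$. Assume that a relaxation of size $d$ on the cube satisfies $\hPhi(h)\leqslant\Phi(h)+\sqrt\beta$ for all concave $h\in\mathcal P$ with $\|h\|_\infty\leqslant\beta$. Then $d\geqslant\beta^{cn}$.
\end{theorem}

\begin{theorem}\label{th:div}
Let $0<\eps\leqslant n^{-C}$. Assume that a relaxation of size $d$ on the cube satisfies $\widehat D(p)\geqslant D(p\|q)-\eps$ for all $p$ whose log-density is a concave element of $\mathcal P$ and for which $D(p\|q)\leqslant\log(1/\eps)$. Then $d\geqslant\eps^{-cn}$.
\end{theorem}

\begin{theorem}\label{th:ising}
Let $\beta\geqslant n^C$. Assume that a relaxation of size $d$ on the hypercube satisfies $\hPhi(h)\leqslant\Phi(h)+\sqrt\beta$ for all $h\in\mathcal P$ with $\|h\|_\infty\leqslant\beta$ whose quadratic part has rank one. Then $d\geqslant2^{n/100}$.
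\end{theorem}

\begin{corollary}\label{cor:rate}
Fix $n>196$. Assume that for infinitely many $d$ there is a relaxation of size $d$ on the cube with $\hPhi(h)-\Phi(h)\leqslant a\|h\|_\infty d^{-\alpha}$ for all $h\in\mathcal P$, where $a,\alpha>0$ are fixed. Then $\alpha\leqslant98/(n-196)$.
\end{corollary}

On $\mathcal P$, every $C^m$ norm is equivalent to $\|\cdot\|_\infty$. The corollary therefore excludes the rate $d^{-m/n}$, and any fixed power of it, once $m$ is large.

\paragraph{Optimality.}
Take the convex hull of the moments of a grid of mesh $\beta^{-2}$, enlarge it by a box of width $O(\beta^{-2})$, and set $\pi=0$. This is a linear program of size $\beta^{O(n)}$ with error $O(n\log\beta)$. Thus Theorem~\ref{th:cube} is optimal up to the value of $c$. Theorem~\ref{th:ising} is matched in the same way by enumeration.

\paragraph{Comparison with sampling.}
For concave $h$, Markov chain methods estimate $\Phi(h)$ to constant error, with high probability, in time polynomial in $n$ and $\log\beta$~\cite{lv}. For $\beta=n^C$, relaxations need size $n^{\Omega(n)}$ even to reach error $\sqrt\beta$.

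\paragraph{Other penalties.}
Suppose that $\pi$ in (A) is an arbitrary function bounded above by $\pi_{\max}$, such as a tree-reweighted entropy. Dropping it gives a relaxation of type (A), and increases $\hPhi$ by at most $\pi_{\max}$. So Theorems~\ref{th:cube} and~\ref{th:ising} still hold, with tolerance $\sqrt\beta-\pi_{\max}$.

\subsection{Approximate factorizations}

An \emph{$\eps$-factorization of size $d$} of a family $\G$ of functions on $\X$ consists of matrices $A(x),B_g\in\hb_d^+$ such that
$$\forall x\in\X,\ \forall g\in\G,\qquad\big|\tr[A(x)B_g]-g(x)\big|\leqslant\eps .$$
No regularity in $x$ or $g$ is assumed.

Let $M$ be a non-negative quartic form on $\rb^k$ which is not a sum of squares of polynomials, scaled so that $M\leqslant1$ on $[-2,2]^k$. Such a form exists for $k=4$~\cite{cl}. A \emph{convex} one exists for $k=272$~\cite{saund}, following an existence result of~\cite{blek}. For $n>k$, write points of the cube as $(y,x)\in[-1,1]^k\times[-1,1]^{n-k}$. Let $\G_M$ be the family of functions
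$$g_U(y,x)=M(y+Ux),\qquad U\in\big[-\tfrac1{4n},\tfrac1{4n}\big]^{k\times(n-k)}.$$

\begin{theorem}\label{th:fact}
\emph{(a)} There is a constant $C_M$ such that for $n>k$ and $0<\eps\leqslant n^{-C_M}$, every $\eps$-factorization of $\G_M$ has size at least $\eps^{\,2-n/(14k+42)}$.

\emph{(b)} For large $n$, there is a family of quadratic functions $g:\{-1,1\}^n\to[0,1]$, each with minimum zero and a rank-one quadratic part, whose $n^{-21}$-factorizations all have size at least $2^{n/80}$.
\end{theorem}

At zero temperature, this gives a quantitative form of the theorem of~\cite{sch}.

\begin{corollary}\label{cor:mom}
Let $\widehat{\mathcal K}$ be an affine image of an affine section of $\hb_d^+$. Assume that it contains the moments on $\mathcal P$ of all probability measures, and that the supremum of each $h\in\mathcal P$ over $\widehat{\mathcal K}$ is at most $\max_\X h+\eps\|h\|_\infty$. For large $n$ and $\eps\leqslant n^{-C}$, we have $d+1\geqslant\eps^{\,2-n/98}$ on the cube, and $d+1\geqslant2^{n/80}$ on the hypercube.
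\end{corollary}

On the hypercube, the set of moments is the cut polytope on $n+1$ vertices.

\section{Smooth square roots by averaging}\label{sec:sqrt}

Given a factorization of $\G_M$, average $A$ over the slices on which $y+Ux$ is constant. This gives a matrix function $G$ of $k$ variables with $\tr[G(y)B_{g_U}]\approx M(y)$. For random $U$, the function $G$ is very smooth. This is not yet a contradiction, because a smooth non-negative function need not have a smooth square root, as $M$ itself shows.

We therefore use the identity
\begin{equation}\label{eq:par}
G=G(G+W)^{-1}G+\big[W-W(G+W)^{-1}W\big],
\end{equation}
where $W$ is a constant matrix that dominates the local oscillation of $G$. The first term has a smooth square root. The second is the parallel sum of $G$ and $W$~\cite{ad}. It is small and still positive semidefinite, but it varies faster than $G$. Averaging it over a fresh block of coordinates makes it vary slowly again, so the step can be repeated. The remainder then decays geometrically in the number of blocks.

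\subsection{Setting}

We write $\mathrm e(t)=e^{2i\pi t}$, and $|\xi|$ for the $\ell_1$-norm of $\xi\in\zb^k$. Functions of $y$ are $\zb^k$-periodic, and $\mathcal S_s=\{y\in\cb^k:\|{\rm Im}\,y\|_\infty\leqslant s\}$. A function is holomorphic on $\mathcal S_s$ if it is continuous there and holomorphic in the interior. We treat two cases together:
\begin{itemize}
\item $\Lambda=\rb^k$, with frequencies $\Xi=\zb^k$;
\item $k=1$ and $\Lambda=\frac1P\zb$ for an odd integer $P$, with frequencies $\Xi=\{\xi\in\zb:|\xi|<P/2\}$.
\end{itemize}

A \emph{block} is a probability space $X$, with a random map $u:X\to\Lambda$ and numbers $\kappa(\xi)\in[0,1]$, such that for all $\xi\in\zb^k$ and $g\in L_2(X)$,
\begin{equation}\label{eq:mix}
\E_u\big|\E_x\,\mathrm e(-\xi^\top u(x))\,g(x)\big|^2\leqslant\kappa(\xi)^2\,\E_x|g(x)|^2 .
\end{equation}
Summing over entries extends~\eqref{eq:mix} to matrix-valued $g$. We take $2L$ independent copies of a block, with $L\geqslant1$, and denote by $\bu:X^{2L}\to\Lambda$ the sum of their maps.

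\begin{proposition}\label{prop:main}
For each $k$ there is a constant $\gamma\geqslant1$ with the following property. Let $K\geqslant1$, $\sigma,\theta>0$, and $\rho=\sigma/(4L\log(1/\sigma))$. Assume that
\begin{gather}
\sum_{\xi\in\zb^k}\kappa(\xi)^2|\xi|^2e^{-\sigma|\xi|/L}\leqslant K^2,\qquad
\sum_{\xi\in\Xi,\ |\xi|>1/\sigma}\kappa(\xi)^{2L}\leqslant\theta^{2L},\label{eq:h1}\\
\gamma K\sigma\leqslant\theta\leqslant1,\qquad L\leqslant1/\sigma,\qquad\gamma d\theta^L\leqslant1,\label{eq:h2}
\end{gather}
and that $1/P\leqslant\rho/6$ in the lattice case. Let $A:\Lambda\times X^{2L}\to\hb_d^+$ be measurable, periodic in $y$, with finitely many values. Let $B_\bu\in\hb_d^+$ satisfy $\tr[A(y,x)B_\bu]\leqslant2$ for all $y,x,\bu$.

Then there are a realization of $\bu$ and a smooth map $Q$ from $\rb^k$ to a Hilbert space such that
\begin{align}
\Big|\,\|Q(y)\|^2-\E_x\tr\big[A(y-\bu(x),x)B_\bu\big]\Big|&\leqslant\gamma d\theta^L&&\text{for almost every }y\in\Lambda,\label{eq:c1}\\
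\|\partial_v^jQ(y)\|&\leqslant11\,j!\,\rho^{-j}&&\text{for }y\in\rb^k,\ v\in[-1,1]^k,\ j\geqslant0.\label{eq:c2}
\end{align}
\end{proposition}

The size $d$ may be exponential in $L$, while the scale $\rho$ of $Q$ is only polynomially small.

\subsection{Splitting off a square}

\begin{lemma}\label{lem:split}
Let $0<s\leqslant2\sigma$ and $\eta>0$. Assume that every point of $\rb^k$ is within $\ell_\infty$-distance $\sigma$ of $\Lambda$. Let $G(y)=\sum_{\xi\in\zb^k}\widehat G(\xi)\mathrm e(\xi^\top y)$ be Hermitian on $\rb^k$ and positive semidefinite on $\Lambda$, with
$$w=\sum_{\xi\in\zb^k}|\xi|\,e^{2\pi s|\xi|}\,\|\widehat G(\xi)\|<\infty .$$
Then there are periodic matrix functions $R,H$, holomorphic on $\mathcal S_s$, such that $G=RR^*+H$ on $\rb^k$, $H\succcurlyeq0$ on $\Lambda$, and
$$\sup_{\mathcal S_s}\|H\|\leqslant120\,\sigma w+3\eta\sqrt d,\qquad\sup_{\mathcal S_s}\|R\|\leqslant\sqrt{2/\eta}\,\big(\|\widehat G(0)\|+w\big).$$
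\end{lemma}

\begin{proof}
For a matrix $F$, let $|F|=(F^*F)^{1/2}$. The singular value decomposition gives $|a^*Fa|\leqslant\frac12a^*(|F|+|F^*|)a$ for all $a\in\cb^d$. Define
$$W=\eta I+12\pi\sigma\sum_\xi|\xi|\,e^{2\pi s|\xi|}\,|\widehat G(\xi)|,$$
so that $\|W\|\leqslant\eta\sqrt d+12\pi\sigma w$.

Given $y\in\mathcal S_s$, choose $y_0\in\Lambda$ with $\|y-y_0\|_\infty\leqslant3\sigma$. Then $|\mathrm e(\xi^\top y)-\mathrm e(\xi^\top y_0)|\leqslant6\pi\sigma|\xi|e^{2\pi s|\xi|}$. Since $\widehat G(\xi)^*=\widehat G(-\xi)$, we get
$$\big|a^*\big(G(y)-G(y_0)\big)a\big|\leqslant\tfrac12\,a^*Wa .$$
As $G(y_0)\succcurlyeq0$, the matrix $S(y)=W^{-1/2}(G(y)+W)W^{-1/2}$ satisfies ${\rm Re}\,a^*S(y)a\geqslant\frac12\|a\|^2$. Hence $\|(S+\lambda I)^{-1}\|_{\rm op}\leqslant1/(\lambda+\frac12)$ for all $\lambda\geqslant0$. It follows that
$$S^{-1/2}=\frac1\pi\int_0^\infty\lambda^{-1/2}(S+\lambda I)^{-1}d\lambda$$
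is holomorphic on $\mathcal S_s$, is Hermitian on $\rb^k$, and has operator norm at most $\sqrt2$.

Set $R=GW^{-1/2}S^{-1/2}$ and $H=W^{1/2}(I-S^{-1})W^{1/2}$. On $\rb^k$, the identity $G=RR^*+H$ is~\eqref{eq:par}. On $\Lambda$ we have $S\succcurlyeq I$, so $H\succcurlyeq0$. H\"older's inequality for Schatten norms gives $\|H\|\leqslant\|I-S^{-1}\|_{\rm op}\|W\|\leqslant3\|W\|$. Finally, $\|R\|\leqslant\sqrt{2/\eta}\,\|G\|$, and $\|G\|\leqslant\|\widehat G(0)\|+w$ on $\mathcal S_s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

We take $\gamma\geqslant240\cdot2^{k/2}$. Constants in $O(\cdot)$ depend only on $k$, and not on $\gamma$. We write $\|\cdot\|_{L_2}$ for the root mean square over $\bu$ and $x$.

\paragraph{Normalization.}
We rescale the factorization, in the spirit of~\cite{bdp}. If $A=0$, take $Q=0$. Otherwise, compress all matrices to the sum of the ranges of the values of $A$, which does not increase $d$. Let $\bar A$ maximize the determinant over the convex hull of these values. It is invertible, and first-order optimality gives $\tr[\bar A^{-1}A(y,x)]\leqslant d$. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B_\bu$ by $\bar A^{1/2}B_\bu\bar A^{1/2}$. We then have
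$$\|A(y,x)\|\leqslant d,\qquad\tr B_\bu\leqslant2 .$$

Merge the first $L$ blocks into a single block $(x_0,u_0)$. Applying~\eqref{eq:mix} $L$ times shows that it satisfies~\eqref{eq:mix} with $\kappa^L$ in place of $\kappa$. Denote the other blocks by $(x_j,u_j)$ for $1\leqslant j\leqslant L$. For $0\leqslant j\leqslant L$, define the averaging operators
$$(T_jG)(y,x_{j+1},\dots,x_L)=\E_{x_j}G\big(y-u_j(x_j),x_j,\dots,x_L\big).$$
They preserve positive semidefiniteness on $\Lambda$. The average in~\eqref{eq:c1} is $\tr[(T_L\cdots T_0A)(y)B_\bu]$.

\paragraph{Removing high frequencies.}
Expand $F=T_0A$ in Fourier series on $\Lambda/\zb^k$. Its coefficients are $\widehat F(\xi)=\E_{x_0}\mathrm e(-\xi^\top u_0(x_0))\widehat A(\xi,x)$. Let
$$\nu=\sum_{\xi\in\Xi,\ |\xi|>1/\sigma}\|\widehat F(\xi)\|.$$
We use Minkowski's inequality and~\eqref{eq:mix}, then Cauchy-Schwarz, Parseval and~\eqref{eq:h1}:
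\begin{equation}\label{eq:nu}
\|\nu\|_{L_2}\leqslant\sum_{\xi\in\Xi,\ |\xi|>1/\sigma}\kappa(\xi)^L\|\widehat A(\xi)\|_{L_2}\leqslant\theta^Ld .
\end{equation}
Define the trigonometric polynomial
$$H_0(y)=\nu I+\sum_{|\xi|\leqslant1/\sigma}\widehat F(\xi)\,\mathrm e(\xi^\top y).$$
It is Hermitian on $\rb^k$, and $F\preccurlyeq H_0\preccurlyeq F+2\nu I$ almost everywhere on $\Lambda$. By continuity, $H_0\succcurlyeq0$ on all of $\Lambda$.

From now on, Fourier coefficients are taken on $\rb^k/\zb^k$. Let $[H]_s^2=\sum_\xi e^{4\pi s|\xi|}\|\widehat H(\xi)\|^2$. For $H$ holomorphic on $\mathcal S_s$, Parseval's identity on the $2^k$ tori where ${\rm Im}\,y\in\{-s,s\}^k$ gives
\begin{equation}\label{eq:pars}
[H]_s\leqslant2^{k/2}\sup_{\mathcal S_s}\|H\| .
\end{equation}
Set $m_0=\big\|[H_0]_{2\sigma}\big\|_{L_2}$. By~\eqref{eq:nu} and~\eqref{eq:h2}, $m_0\leqslant e^{4\pi}d+\theta^Ld^{3/2}=O(d)$.

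\paragraph{Iteration.}
Let $s_j=\sigma(2-j/L)$. For $j=1,\dots,L$, set $G_j=T_jH_{j-1}$. For each value of $(x_{j+1},\dots,x_L)$, apply Lemma~\ref{lem:split} to $G_j$ with $s=s_j$ and $\eta=\theta^L$. This gives
$$G_j=R_jR_j^*+H_j,\qquad H_j\succcurlyeq0\ \text{ on }\Lambda .$$
The formulas for $R_j$ and $H_j$ are explicit, hence measurable, and they involve only $u_0,\dots,u_j$. Let $w_j$ be the quantity $w$ of the lemma, and let $m_j=2^{k/2}\big\|\sup_{\mathcal S_{s_j}}\|H_j\|\big\|_{L_2}$.

Since $H_{j-1}$ is independent of $u_j$, Eq.~\eqref{eq:mix} gives $\|\widehat G_j(\xi)\|_{L_2}\leqslant\kappa(\xi)\|\widehat H_{j-1}(\xi)\|_{L_2}$. By Minkowski, Cauchy-Schwarz, \eqref{eq:h1} and~\eqref{eq:pars},
$$\|w_j\|_{L_2}\leqslant\sum_\xi\Big(\kappa(\xi)|\xi|e^{-2\pi\sigma|\xi|/L}\Big)\Big(e^{2\pi s_{j-1}|\xi|}\|\widehat H_{j-1}(\xi)\|_{L_2}\Big)\leqslant Km_{j-1}.$$
In particular, $w_j$ is almost surely finite, as the lemma requires. The lemma and~\eqref{eq:h2} now give
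$$m_j\leqslant2^{k/2}\big(120\,\sigma Km_{j-1}+3\theta^L\sqrt d\big)\leqslant\tfrac\theta2\,m_{j-1}+3\cdot2^{k/2}\theta^Ld .$$
By induction, $m_j\leqslant\theta^j\max\{m_0,\,6\cdot2^{k/2}d\}$. Together with the bound on $R$ in the lemma, we obtain
\begin{equation}\label{eq:mj}
m_L=O(\theta^Ld),\qquad\Big\|\sup_{\mathcal S_\sigma}\|R_j\|\Big\|_{L_2}=O(Kd\theta^{-L/2}).
\end{equation}
Unrolling the recursion gives, on $\rb^k$,
\begin{equation}\label{eq:unroll}
T_L\cdots T_1H_0=\sum_{j=1}^LT_L\cdots T_{j+1}(R_jR_j^*)+H_L .
\end{equation}

\paragraph{Choice of $\bu$.}
By~\eqref{eq:h2}, $LK^2d^2\theta^{-L}\leqslant\sigma^{-3}\theta^{-3L}\leqslant\sigma^{-6L}$. By~\eqref{eq:nu}, \eqref{eq:mj} and Markov's inequality, there is thus a realization of $\bu$ for which both
$$\E_x\nu+\sup_{\mathcal S_\sigma}\|H_L\|=O(\theta^Ld)\qquad\text{and}\qquad\sum_{j=1}^L\E_x\sup_{\mathcal S_\sigma}\|R_j\|^2=O(\sigma^{-6L}).$$
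Fix it. Define an element of $\bigoplus_{j=1}^LL_2(X^{L-j};\cb^{d\times d})$ by
$$Q(y)=\Big(B_\bu^{1/2}\,R_j\big(y-\textstyle\sum_{i>j}u_i(x_i),\,x_{j+1},\dots,x_L\big)\Big)_{1\leqslant j\leqslant L}.$$
For real $y$, $\|Q(y)\|^2$ is the trace of $B_\bu$ against the sum in~\eqref{eq:unroll}. Since $\tr B_\bu\leqslant2$, the left side of~\eqref{eq:c1} is at most $4\E_x\nu+2\|H_L(y)\|$ for almost every $y\in\Lambda$. This proves~\eqref{eq:c1} for $\gamma$ large enough.

\paragraph{Derivatives.}
The map $Q$ is holomorphic on $\mathcal S_\sigma$, with $\|Q\|^2=O(\sigma^{-6L})$. As $\sigma\leqslant1/\gamma$, for $\gamma$ large we have $\|Q\|\leqslant\sigma^{-4L}=e^{\sigma/\rho}$ on $\mathcal S_\sigma$.

Let $\Gamma=\max\{1,\sup_{\rb^k}\|Q\|\}$. For real $y$ and $v\in[-1,1]^k$, the three-lines theorem bounds $\|Q(y+tv)\|$ by $e\Gamma$ when $|{\rm Im}\,t|\leqslant\rho$. Cauchy's inequality then gives $\|\partial_v^jQ(y)\|\leqslant e\Gamma j!\,\rho^{-j}$.

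By~\eqref{eq:c1}, \eqref{eq:h2} and continuity, $\|Q\|\leqslant2$ on $\Lambda$. Every real point is within $\rho/6$ of $\Lambda$, so $\Gamma\leqslant2+e\Gamma/6$. Hence $\Gamma\leqslant4$, which proves~\eqref{eq:c2}. \qed

\section{Hard instances}\label{sec:hard}

\subsection{Quartic polynomials: proof of Theorem~\ref{th:fact}(a)}

Here constants in $O(\cdot)$ depend only on $M$, and $C_M$ is taken large enough. Let $\ell=k+3$ and $L=\lfloor(n-k)/(2\ell)\rfloor$. Since $L\geqslant n/(2k+6)-3/2$, it suffices to show that $d>\eps^{1-L/7}$. This is trivial if $L=0$. So assume that $L\geqslant1$, and that there is an $\eps$-factorization with $d\leqslant\eps^{1-L/7}$.

The functions $g_U$ are uniformly Lipschitz. We can thus make $A$ constant on the boxes of a fine finite partition, at the price of an error $2\eps$. We keep $2L\ell$ coordinates of $x$, and set the others, and their columns in $U$, to zero. We restrict $y$ to $[-\frac12,\frac12)^k$ and extend $A$ periodically.

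\paragraph{Blocks.}
Take $\Lambda=\rb^k$, $X=[-1,1]^\ell$ with the uniform measure, and $u(x)=Vx$, where $V\in\rb^{k\times\ell}$ has independent entries uniform on $[-\frac1{4n},\frac1{4n}]$. Thus $\bu(x)=Ux$, and we set $B_\bu=B_{g_U}$.

For $\xi\neq0$, the coordinates of $V^\top\xi$ are independent, with densities at most $2n/\|\xi\|_\infty$. Plancherel's identity gives
$$\int_{\rb^\ell}\big|\E_x\,\mathrm e(-\omega^\top x)g(x)\big|^2d\omega=2^{-\ell}\,\E_x|g(x)|^2.$$
So~\eqref{eq:mix} holds with $\kappa(\xi)^2=\min\{1,(n/\|\xi\|_\infty)^\ell\}$. This is the classical smoothing effect of random projections~\cite{matt}.

As $\ell=k+3$, we have $\sum_\xi\kappa(\xi)^2|\xi|^2\leqslant K^2$ with $1\leqslant K=O(n^{\ell/2})$. Choose $\sigma=\eps^{1/6}$ and $\theta=\eps^{1/7}$. Then $d\theta^L\leqslant\eps$, and~\eqref{eq:h2} holds. Moreover, $kn\sigma\leqslant\theta$, and thus
$$\sum_{|\xi|>1/\sigma}\kappa(\xi)^{2L}\leqslant(kn\sigma)^{\ell(L-1)}\sigma^2K^2\leqslant\theta^{2L}.$$
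So Proposition~\ref{prop:main} applies, with $\rho\geqslant\eps^{0.19}$.

\paragraph{Contradiction.}
If $\|y\|_\infty<\frac14$, then $y-Ux\in(-\frac12,\frac12)^k$ for all $x$, and $g_U(y-Ux,x)=M(y)$. By~\eqref{eq:c1} and continuity,
$$\|Q(y)\|^2=M(y)+O(\eps)\qquad\text{for }\|y\|_\infty<\tfrac14 .$$
Let $\delta=\eps^{0.24}$ and $\widetilde Q(z)=\delta^{-2}Q(\delta z)$ for $z\in[-1,1]^k$. By homogeneity, $\|\widetilde Q\|^2=M+O(\eps^{0.04})$. Let $T$ be the Taylor polynomial of degree nine of $\widetilde Q$ at zero. By~\eqref{eq:c2},
$$\|\widetilde Q-T\|\leqslant11\,\delta^{-2}(\delta/\rho)^{10}\leqslant11\,\eps^{0.02}.$$
Hence $\|T\|^2=M+O(\eps^{0.02})$ uniformly on $[-1,1]^k$.

Now $\|T\|^2$ is a sum of squares of real polynomials of degree at most nine. These sums form a closed finite-dimensional cone, because a bound on the integral over $[-1,1]^k$ bounds the Gram matrix. This cone does not contain $M$, so it is at a positive distance from $M$. For $C_M$ large, this is a contradiction. \qed

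\subsection{Ising models: proof of Theorem~\ref{th:fact}(b)}

We use coordinates in $\{0,1\}$, which is an affine change of variables. Let $b$ be the least integer with $P=2^b-1\geqslant n^{10}$, and let $\delta=1/P$. The first $b$ bits $t_0,\dots,t_{b-1}$ encode
$$y=\delta\Big(\sum_{i<b}2^it_i-2^{b-1}\Big),$$
which takes every value of $\Lambda=\delta\zb$ in $(-\frac12,\frac12)$. Denote the other bits by $x$. For an integer vector $v$ with entries bounded in absolute value by $V=\lfloor P/(4n)\rfloor$, set
$$g_v=z(z-\delta),\qquad z=y+\delta\,v^\top x .$$
Since $z\in\delta\zb$ and $|z|\leqslant\frac34+\delta$, we have $0\leqslant g_v\leqslant1$. Moreover, $g_v$ vanishes at $y=0$, $x=0$. Note that $z$ takes $O(n^{10})$ values, so its distribution, and hence $\Phi(-\beta g_v)$, can be computed by dynamic programming.

Let $\ell=\lceil50\log n\rceil$ and $L=\lfloor(n-b)/(2\ell)\rfloor$. Then $n^{L-21}=e^{(1-o(1))n/100}$, which exceeds $2^{n/80}$ for large $n$. Assume that there is an $n^{-21}$-factorization with $d\leqslant n^{L-21}$. As before, we keep $2L\ell$ bits of $x$, restrict $y$ to $(-\frac12,\frac12)$, and extend $A$ periodically.

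\paragraph{Blocks.}
Take $X=\{0,1\}^\ell$ with the uniform measure, and $u(x)=\delta\sum_iv_ix_i$, with independent $v_i$ uniform on $\{-V,\dots,V\}$. This is subset-sum hashing~\cite{in}. The function $\chi(\xi)=\E\,\mathrm e(\xi\delta v_1)$ is real, and
$$\E_u\,\mathrm e\big(\xi(u(x)-u(x'))\big)=\chi(\xi)^{\|x-x'\|_1}.$$
Bounding the norm of this symmetric kernel by its absolute row sums gives~\eqref{eq:mix} with $\kappa(\xi)^2=\big(\frac{1+|\chi(\xi)|}2\big)^\ell$. For $4n\leqslant|\xi|<P/2$, we have
$$|\chi(\xi)|\leqslant\frac1{(2V+1)|\sin(\pi\xi/P)|}\leqslant\frac{2n}{|\xi|}\leqslant\frac12,$$
and thus $\kappa(\xi)^2\leqslant(3/4)^\ell\leqslant n^{-14}$.

Choose $\sigma=n^{-3}$ and $\theta=1/n$, so that $\sigma/L\geqslant n^{-4}$. Split the first sum in~\eqref{eq:h1} into the ranges $|\xi|<4n$, $4n\leqslant|\xi|<P/2$ and $|\xi|>P/2$. They contribute $O(n^3)$, $O(n^{-2})$ and $o(1)$ respectively, so we can take $K=O(n^{3/2})$. The second sum is at most $Pn^{-14L}\leqslant\theta^{2L}$. For large $n$, Eq.~\eqref{eq:h2} holds and $\rho\geqslant n^{-4}\geqslant6/P$. So Proposition~\ref{prop:main} applies.

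\paragraph{Contradiction.}
We have $|\bu(x)|\leqslant\frac14$ and $n^{-21}=o(\delta^2)$. So~\eqref{eq:c1} gives $\|Q(y)\|^2=y(y-\delta)+o(\delta^2)$ for $y\in\{0,\delta,2\delta\}$. Therefore
$$\|Q(0)-2Q(\delta)+Q(2\delta)\|\geqslant(\sqrt2-o(1))\,\delta .$$
By~\eqref{eq:c2}, the same quantity is at most $22\,\delta^2\rho^{-2}\leqslant22\,\delta/n^2$. This is a contradiction for large $n$. \qed

\section{From factorizations to variational inference}\label{sec:final}

The next lemma adapts the factorization theorem of~\cite{gpt,fmptw} to positive temperature, and to the relaxation~\eqref{eq:sos}. It is proved in Appendix~\ref{app:lem}, along with Corollary~\ref{cor:mom}.

\begin{lemma}\label{lem:fact}
Let $\beta\geqslant1$ satisfy $\sqrt\beta\geqslant n\log(66n\beta)+4$. Let $\G$ be a family of functions $g:\X\to[0,1]$, each having a zero, and let $\hPhi$ be a relaxation of size $d$. Assume that for each $g\in\G$ there is $h\in\mathcal P$ with $\|h+\beta g\|_\infty\leqslant1$ and $\hPhi(h)\leqslant\sqrt\beta$. Then $\G$ has a $(2/\sqrt\beta)$-factorization of size $d+2$.
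\end{lemma}

\paragraph{Proof of Theorems~\ref{th:cube} and~\ref{th:ising}.}
Take $h=-\beta g$. Then $\Phi(h)\leqslant0$, so $\hPhi(h)\leqslant\sqrt\beta$. On the cube, use $\G_M$ with $M$ convex and $k=272$, so that $h$ is concave. Lemma~\ref{lem:fact} and Theorem~\ref{th:fact}(a) give
\begin{equation}\label{eq:size}
d+2\geqslant(\sqrt\beta/2)^{n/3850-2}.
\end{equation}
This implies $d\geqslant\beta^{cn}$ for suitable $c$ and $C$. On the hypercube, Theorem~\ref{th:fact}(b) gives $d+2\geqslant2^{n/80}$. \qed

\paragraph{Proof of Corollary~\ref{cor:rate}.}
Take $\beta=d^{2\alpha}/a^2$. The error is at most $\sqrt\beta$ when $\|h\|_\infty\leqslant\beta$. For large $d$, the previous argument with $k=4$ gives $d+2\geqslant(d^\alpha/(2a))^{n/98-2}$. Letting $d\to\infty$ yields $\alpha(n/98-2)\leqslant1$. \qed

\paragraph{Proof of Theorem~\ref{th:div}.}
Let $M$ be convex, with $k=272$, and let $\beta=\eps^{-1/(k+3)}$. Fix $U$, set $h_0=-\beta g_U$, and let $dp=e^{h_0-\Phi(h_0)}dq$.

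The map $(z,x)\mapsto(\beta^{-1/4}z-Ux,x)$ sends the cube onto a subset of itself with $q$-measure $\beta^{-k/4}$. On this subset, $h_0\geqslant-1$, and so $dp/dq\geqslant1/e$. Also,
$$D(p\|q)\leqslant-\Phi(h_0)\leqslant1+\tfrac k4\log\beta\leqslant\log(1/\eps).$$
By assumption, some $h\in\mathcal P$ thus satisfies $\int h\,dp-\hPhi(h)\geqslant D(p\|q)-2\eps$. Adding a constant to $h$, we may assume that $\psi=h-h_0$ has mean zero under $p$. Then
$$\Phi(h)\leqslant\hPhi(h)\leqslant\Phi(h_0)+2\eps .$$
In particular, $\hPhi(h)\leqslant2\eps$ and $\int e^\psi dp\leqslant e^{2\eps}$.

We claim that $\|\psi\|_\infty\leqslant1$. If not, let $\bar\psi=\psi/\|\psi\|_\infty$. Jensen's inequality gives $\int e^{\bar\psi}dp\leqslant e^{2\eps}$. Since $e^t\geqslant1+t+t^2/3$ on $[-1,1]$, we get $\int\bar\psi^2dp\leqslant9\eps$. The quartic polynomial $\tilde\psi(z,x)=\bar\psi(\beta^{-1/4}z-Ux,x)$ therefore satisfies
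$$\int\tilde\psi^2dq\leqslant9e\,\beta^{k/4}\eps .$$
It has absolute value one at some point whose coordinates are bounded by $2\beta^{1/4}$. Expand it in orthonormal products of Legendre polynomials. There are $O(n^4)$ such products of degree at most four, and each is $O(\beta)$ at this point. By Cauchy-Schwarz,
$$1=O(n^4\beta^{2+k/4}\eps)=O(n^4\sqrt\eps),$$
which is false for $C$ large. This proves the claim.

Lemma~\ref{lem:fact} now applies, so~\eqref{eq:size} holds with $\beta=\eps^{-1/275}$. \qed

\section{Conclusion}

We have shown that semidefinite relaxations cannot use smoothness to escape the curse of dimensionality at all temperatures, even for log-concave models. The bounds are collected in Table~\ref{tab:sum}. They show that fast rates for SOS methods need assumptions beyond smoothness, such as the non-degeneracy conditions of~\cite{rmb,br}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
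\hline
Task & Models & Error & Size required\\
\hline
Log-partition function & concave quartics bounded by $\beta$ & $\sqrt\beta$ & $\beta^{\Omega(n)}$\\
Divergence from moments & concave quartic log-densities & $\eps$ & $\eps^{-\Omega(n)}$\\
Maximization & quartics bounded by one & $\eps$ & $\eps^{\,2-n/98}-1$\\
Log-partition function & rank-one Ising, bounded by $\beta$ & $\sqrt\beta$ & $2^{n/100}$\\
\hline
\end{tabular}
\caption{Lower bounds for large $n$, with $\beta$ and $1/\eps$ at least a fixed power of $n$.}\label{tab:sum}
\end{table}

Several questions remain. (a) Our constants are poor. We know neither the exact exponent nor the smallest dimension in which the size must be a power of $1/\eps$. (b) The hard instances are at low temperature, and say nothing about well-conditioned models. (c) Relaxations whose constraints adapt to the potential are not covered, and we do not settle the question of~\cite{hb} for general algorithms.

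\appendix

\section{Proofs of Lemma~\ref{lem:fact} and Corollary~\ref{cor:mom}}\label{app:lem}

We use the following form of duality. An affine function which is non-negative on a non-empty affine section $\mathcal Z$ of $\hb_d^+$ equals $\tr[BZ]+b$ on $\mathcal Z$, for some $B\succcurlyeq0$ and $b\geqslant0$. Indeed, the range of an element of $\mathcal Z$ of maximal rank contains the ranges of all the others. After compressing to this range, Slater's condition holds, so there is no duality gap and the dual optimum is attained.

\paragraph{Proof of Lemma~\ref{lem:fact}.}
Partition $\X$ into cells of equal measure $\lambda$. On the hypercube, the cells are points. On the cube, they are the $m^n$ boxes of side $2/m$, with $m=\lceil64n\beta\rceil$.

The potentials $h$ in the lemma satisfy $\|h\|_\infty\leqslant2\beta$. On the cube, Markov's inequality for polynomials bounds their partial derivatives by $32\beta$. In both cases, $h$ thus varies by at most one on each cell, and $\log(1/\lambda)\leqslant n\log(66n\beta)$. Let $q_x$ be the uniform distribution on the cell of $x$. We construct $A(x),B_h\in\hb_{d+2}^+$ such that
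\begin{equation}\label{eq:slack}
0\leqslant\tr[A(x)B_h]-\Big(\hPhi(h)-\int h\,dq_x+\log\frac1\lambda\Big)\leqslant2 .
\end{equation}

\emph{Type (A).} Choose $Z_x\in\mathcal Z$ matching the moments of $q_x$, with $\pi(Z_x)\leqslant D(q_x\|q)=\log(1/\lambda)$. The affine function $\hPhi(h)-\E_Zh+\pi(Z)$ is non-negative on $\mathcal Z$, so it equals $\tr[BZ]+b$ there. The block-diagonal matrices
$$A(x)={\rm Diag}\big(Z_x,\,1,\,\log(1/\lambda)-\pi(Z_x)\big),\qquad B_h={\rm Diag}(B,\,b,\,1)$$
make the middle term of~\eqref{eq:slack} zero.

\emph{Type (B).} Take $(a,w)$ feasible in~\eqref{eq:sos}, with value $t\leqslant\hPhi(h)+1$. The constraint at $r=0$ gives $v=1-w\geqslant0$. Let $\mu=\int v\,dq$, so that $t=a-1+\mu$. Use the constraint at $r=e^\mu/\lambda$ and divide it by $r$. This gives $B_h\succcurlyeq0$ with
$$\varphi^*B_h\varphi=t-h+\log(1/\lambda)+\lambda e^{-\mu}v .$$
The integral of the last term against $q_x$ lies between $0$ and $\mu e^{-\mu}\leqslant1$. So~\eqref{eq:slack} holds with $A(x)=\int\varphi\varphi^*dq_x$, after padding with zeros.

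In both cases, \eqref{eq:slack} implies
$$\big|\tr[A(x)B_h]-\beta g(x)-\hPhi(h)\big|\leqslant\log(1/\lambda)+4\leqslant\sqrt\beta .$$
At a zero of $g$, this gives $\hPhi(h)\geqslant-\sqrt\beta$, so that $|\hPhi(h)|\leqslant\sqrt\beta$. Dividing $B_h$ by $\beta$ gives the factorization. \qed

\paragraph{Proof of Corollary~\ref{cor:mom}.}
Let $g$ belong to a family of Theorem~\ref{th:fact}, with $k=4$ on the cube. The supremum $t_g$ of $-g$ over $\widehat{\mathcal K}$ lies in $[0,\eps]$. Let $Z_x$ be a preimage of the moments of the Dirac measure at $x$. By duality, $t_g+g(x)=\tr[B_gZ_x]+b_g$ with $B_g\succcurlyeq0$ and $b_g\geqslant0$. This is an $\eps$-factorization of size $d+1$, and Theorem~\ref{th:fact} applies. \qed

\begin{thebibliography}{99}

\bibitem{ad} W.~N. Anderson and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 1969.

\bibitem{bach} F.~Bach. Sum-of-squares relaxations for information theory and variational inference. arXiv:2206.13285, 2022.

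\bibitem{br} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM J. Optim.}, 2023.

\bibitem{btn} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 2001.

\bibitem{beyler} E.~Beyler and F.~Bach. Variational inference on the Boolean hypercube with the quantum entropy. arXiv:2411.03759, 2024.

\bibitem{blek} G.~Blekherman. Convex forms that are not sums of squares. Preprint, 2009.

\bibitem{bdp} J.~Bri\"et, D.~Dadush, and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.}, 2015.

\bibitem{cl} M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms. \emph{Math. Ann.}, 1977.

\bibitem{fawzi} H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. \emph{Comm. Math. Phys.}, 2021.

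\bibitem{fsp} H.~Fawzi, J.~Saunderson, and P.~A. Parrilo. Semidefinite approximations of the matrix logarithm. \emph{Found. Comput. Math.}, 2019.

\bibitem{fmptw} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM}, 2015.

\bibitem{gpt} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 2013.

\bibitem{grig} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity}, 2001.

\bibitem{hb} D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.

\bibitem{in} R.~Impagliazzo and M.~Naor. Efficient cryptographic schemes provably as secure as subset sum. \emph{J. Cryptology}, 1996.

\bibitem{lrs} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.

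\bibitem{lv} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem{matt} P.~Mattila. \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge University Press, 2015.

\bibitem{rmb} A.~Rudi, U.~Marteau-Ferey, and F.~Bach. Finding global minima via kernel approximations. arXiv:2012.11978, 2020.

\bibitem{saund} J.~Saunderson. A convex form that is not a sum of squares. \emph{Math. Oper. Res.}, 2023.

\bibitem{sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2018.

\bibitem{wj} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 2008.

\bibitem{yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 1991.

\end{thebibliography}

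\end{document}
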